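# Instance-wise Lower Bounds for Eliciting Individual Fairness Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual Fairness needs a similarity metric, and Ilvento showed how to elicit a safe underestimate of one by asking a human arbiter about distances to a few *representatives*. We ask how much any other questioning strategy could gain, even one designed for the metric at hand, and we answer this for every metric on $N$ individuals.

Consider any procedure that avoids overestimating distances. If it uses $kN$ comparisons and $o(N)$ numerical queries, then $e^{O(k)}$ representatives do at least as well on almost all pairs. If it uses $Q$ queries of any type, then $O(\sqrt Q)$ representatives do as well up to a factor of 3. Up to a small additive error, suitable representatives can be found within the query budget of Ilvento's construction, with no assumption on the metric.

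The exponential, the square root and the factor 3 are all best possible. For any factor below 3, matching $O(N\log N)$ queries can take $\Omega(N/\log^2N)$ representatives.

## 1 Introduction

A decision rule can treat groups equally on average and still separate two nearly identical people. Dwork et al. [5] rule this out by bounding differences in treatment by a metric chosen for the task.

**Definition 1 (Individual Fairness [5]).** Let $\mathcal D$ be a metric on a universe $U$. A randomized classifier is *individually fair* if, for all $x,y\in U$, its outcome distributions on $x$ and $y$ are at distance at most $\mathcal D(x,y)$.

Ilvento [9] proposed eliciting $\mathcal D$ from a human arbiter. She observed that any underestimate of $\mathcal D$, called a *submetric*, may be enforced in its place. Her submetrics come from a set $R\subseteq U$ of representatives:
$$\mathcal D_r(x,y)=|\mathcal D(r,x)-\mathcal D(r,y)|,\qquad \mathcal D_R=\max_{r\in R}\mathcal D_r .$$
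For $|U|=N$ and a fixed additive error, she obtains $\mathcal D_R$ from $O(|R|N\log N)$ comparisons and logarithmically many numerical queries. Under density and diffusion assumptions, a random $R$ preserves many distances.

This is a very particular way to question an arbiter. A procedure could use different reference points for different people, choose them adaptively, and chain many triangle inequalities together. We bound what such freedom can buy. The rest of this introduction states the results, and Section 2 covers related work. Sections 3–8 contain the proofs, and Section 9 discusses limitations.

### 1.1 Model

Metrics take values in $[0,1]$ and, as in [9], may vanish on distinct individuals. A randomized, adaptive procedure queries the arbiter and outputs an estimate $h(x,y)$ for every pair.

**Definition 2 (Queries).** A *real-valued query* names a pair and returns its distance. A *binary query* names at most two pairs and returns one bit, computed from their distances by a function of the procedure's choice.

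The comparisons in [9] are binary queries. A *triplet* query compares $\mathcal D(a,b)$ with $\mathcal D(a,c)$, and a *quad* query compares two arbitrary distances.

**Definition 3 (Safety).** A procedure is *$\eta$-safe* if $\Pr[h(x,y)>\mathcal D(x,y)]\le\eta$ for every metric $\mathcal D$ and every pair $x,y$.

This asks less than producing a submetric with probability $1-\eta$. A procedure that overestimates by at most an additive $\alpha$ becomes safe when $\alpha$ is subtracted from its output.

The procedure addresses individuals by labels $1,\dots,N$, through a hidden bijection $\pi:[N]\to U$ called the *labeling*. We regard its output as a function on $U\times U$ through $\pi$. Our lower bounds allow the procedure to be *tailored* to $\mathcal D$. Its designer may know the entire distance matrix, and its query budget need only hold on the labelings of that matrix. It must still be safe if the arbiter turns out to hold a different metric.

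### 1.2 Contributions

**A lower bound for every metric.** For each $m$, every metric has one set of $m$ representatives that no safe procedure beats on a constant fraction of pairs without $\Omega(N\log m)$ comparisons or $\Omega(N)$ real-valued queries.

**A threshold at the factor 3.** Beating the same set by a factor of 3 takes $\Omega(m^2)$ queries of any type. This fails for every smaller factor.

**Choosing representatives without density.** A greedy rule competes with the best $m$ representatives in any metric.

**Matching examples.** Tailored procedures attain both lower bounds. No single procedure for all metrics improves on the cost of the greedy rule by more than a logarithmic factor.

### 1.3 Preliminary terminology and definitions

Logarithms are base 2. Unless stated otherwise, $(x,y)$ is uniform on $U\times U$. Following [9], $h$ is *$(\beta,c)$-nontrivial* if $\Pr_{x,y}[h(x,y)\ge c\,\mathcal D(x,y)]\ge\beta$.

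**Definition 4 (Panel).** A set $R\subseteq U$ is an *$m$-panel* for $\mathcal D$ if $|R|\le m$ and every $r\in U$ satisfies
$$\Pr_{x,y}[\mathcal D_r(x,y)>\mathcal D_R(x,y)]\le 10/m .$$

Every metric has an $m$-panel for every $m$. This follows from a theorem in voting theory (Lemma 6).

### 1.4 Lower bounds from panels

By definition, a panel is rarely improved by one further representative. Theorem 1 states that it is also rarely improved by an entire procedure.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $R$ be an $m$-panel for $\mathcal D$, where $2\le m\le N$. Suppose an $\eta$-safe procedure makes at most $q$ binary and $s$ real-valued queries on every labeling of $\mathcal D$. Then, over a uniform labeling, the procedure's coins and the pair,*
$$\Pr[h(x,y)>\mathcal D_R(x,y)]\le 2\eta+C\left[\Big(\frac{q}{N\log m}\Big)^2+\Big(\frac sN\Big)^2+\frac{\log^2m}{m}\right].$$

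**Corollary 1.1.** *Let $k\ge1$ and $0<\varepsilon<1$. If $q\le kN$ and $s\le N\sqrt{\varepsilon/(3C)}$, then some $R$ of size $e^{O(k/\sqrt\varepsilon)}$ satisfies $\Pr[h>\mathcal D_R]\le2\eta+\varepsilon$. In particular, if $h$ is always $(\beta,c)$-nontrivial, then $\mathcal D_R$ is $(\beta-2\eta-\varepsilon,c)$-nontrivial.*

If the required size exceeds $N$, take $R=U$, for which $\mathcal D_R=\mathcal D$. The corollary says that whatever a linear number of comparisons can safely elicit, a bounded number of representatives already captures.

Theorem 2 applies to much larger budgets. It holds even when all queries are real-valued and the labeling is known.

**Theorem 2.** *Let $R$ be an $m$-panel for $\mathcal D$, where $m\le N$, and fix any labeling. If an $\eta$-safe procedure names at most $Q\ge1$ pairs on this input, then*
$$\Pr[h(x,y)>3\,\mathcal D_R(x,y)]\le\eta+20\,(Q/m^2)^{1/3}.$$

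Thus $O(\varepsilon^{-3/2}\sqrt Q)$ representatives recover a third of $h(x,y)$, except with probability $\eta+\varepsilon$.

### 1.5 Finding good representatives

Theorem 3 states that one algorithm competes with all small sets of representatives, and hence with panels.

**Theorem 3.** *Let $m\le N$ and $\alpha,\varepsilon\in(0,1/2]$. Algorithm 1 always outputs a function $g\le\mathcal D$. With probability at least $1-1/N$, every $R^*\subseteq U$ with $|R^*|\le m$ satisfies*
$$\Pr_{x,y}[g(x,y)<\mathcal D_{R^*}(x,y)-\alpha]\le\varepsilon .$$
*For fixed $\alpha$ and $\varepsilon$, it makes $O(mN\log N)$ triplet and $O(m\log^2N)$ real-valued queries. With quad queries in place of triplets, $O(\log N)$ real-valued queries suffice.*

Combining Theorems 1–3, this algorithm competes with every tailored procedure on most pairs, up to the additive error $\alpha$. Against $kN$ comparisons and $o(N)$ real-valued queries, it spends $e^{O(k)}N\log N$ comparisons. Against $Q$ arbitrary queries, it spends $O(N\sqrt Q\log N)$ and loses a factor of 3.

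### 1.6 Tightness

Our first example hides the only good representatives among many decoys.

**Theorem 4.** *Let $\theta\in(0,1/4]$, $n\le N/2$ and $2\le K\le n/2$, with $K$ dividing $n$. There is a family of metrics $\mathcal D_\sigma$ on $N$ individuals, with a common core of $n$ individuals at mutual distance at least $2/5$, such that the following hold.*

*(a) For all $\sigma$ and $R$, we have $(\mathcal D_\sigma)_R\le\theta/5$ on all but a $2|R|/K$ fraction of core pairs.*

*(b) For each $\sigma$, some $0$-safe procedure outputs $h\ge(1-2\theta)\mathcal D_\sigma$ and $h\ge1/5$ on a $1-1/K$ fraction of core pairs, under every labeling. It makes $O(N\log K)$ triplet and $O(K^2)$ real-valued queries. For one particular $\sigma$, $O(N+n\log K)$ triplets suffice.*

*(c) Let $n=N/2$. If an $\eta$-safe procedure names at most $Q$ pairs on every member of the family, then for some $\sigma$ it has $\Pr[h(x,y)>\theta/5]\le\eta+20Q/(KN)$ on a uniform core pair.*

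Take $K=4m$. The procedure in (b) then beats any $m$ representatives by a factor of $1/\theta$ on a quarter of the core pairs. We draw three consequences.

1. For $n=pN$ with $1/\log m\le p\le1/2$, it uses $q=O(pN\log m)$ comparisons and wins on a $p^2/4$ fraction of all pairs. The main term of Theorem 1 therefore has the right order.
2. For $n=N/2$ and $K\ge\sqrt{N\log N}$, it uses $O(m^2)$ queries. The square root in Theorem 2 is therefore needed even if 3 is replaced by any larger constant.
3. The proof exhibits $K$ representatives that nearly preserve most core distances. By (c), any algorithm with the guarantee of Theorem 3 for small fixed $\alpha,\varepsilon$ needs $\Omega(mN)$ queries. Likewise, no single procedure avoids the costs $e^{\Omega(k)}N$ and $\Omega(N\sqrt Q)$ of competing with tailored ones.

Our second example shows that the constant in Theorem 2 is exact.

**Theorem 5.** *For every $\gamma\in(0,1)$ and infinitely many $N$, there are a metric $\mathcal D$ and a $0$-safe procedure making $O(N\log N)$ triplet and $O(N/\log N)$ real-valued queries with the following property. For every labeling and every $R$ with $|R|\le N/(12\log^2N)$,*
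$$\Pr_{x,y}[h(x,y)>(3-\gamma)\mathcal D_R(x,y)]\ge1/4 .$$

For this procedure, the number of representatives needed drops from $\Omega(N/\log^2N)$ to $O(\sqrt{N\log N})$ when the permitted loss reaches 3.

## 2 Related Work

Submetrics, representatives and the query types come from Ilvento [9], who proves upper bounds on their cost. Later work on learning fairness metrics often assumes a parametric form, as in Mukherjee et al. [15] and Olson et al. [16]. Kim, Reingold and Rothblum [12] prove sample lower bounds for a relaxed fairness notion. Mathieu and Zhou [14] show that approximating a graph metric within a factor $f$ takes $\Omega(N^2/f)$ distance queries in the worst case. These lower bounds use specially built hard families. We know of no earlier bound that compares arbitrary procedures with representatives on every metric.

Representatives appear elsewhere as landmarks [6], beacons [13] and pivots [8]. Kleinberg, Slivkins and Wexler [13] show that boundedly many beacons estimate most distances in a doubling metric. In any metric, they also obtain *upper* estimates within a factor of 3 on most pairs, and our Lemma 10 adapts their ball argument. Hetland [8] characterizes the optimal pivots for a single search query by dominating sets. Lower bounds on a distance obtained along paths of known distances go back to Shasha and Wang [18], and Kerber and Nigmetov [11] use them to choose queries adaptively. Our theorems limit all strategies of that kind.

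We borrow three further ideas. Comparison with algorithms that know the input up to relabeling follows Afshani, Barbay and Chan [1] and Grossman, Komargodski and Naor [7]. Panels are the undominated committees of Jiang, Munagala and Wang [10] and Charikar et al. [3]. The correspondence between butterfly networks and rectangles, used for Theorem 5, is familiar from Pătraşcu [17].

## 3 Additional definitions and terminology

We use the following result of Charikar et al. [3, Theorem 2]. In any election in which finitely many voters rank finitely many candidates, there is a committee of at most $m$ candidates such that no candidate is preferred to every committee member by a $9.8217/m$ fraction of the voters.

**Lemma 6.** *Every metric has an $m$-panel for every $m\ge1$.*

*Proof.* The candidates are the individuals and the voters are the ordered pairs. Voter $(x,y)$ ranks candidates by decreasing $\mathcal D_r(x,y)$, breaking ties arbitrarily. Let $R$ be the committee above. If $\mathcal D_r(x,y)>\mathcal D_R(x,y)$, then $(x,y)$ prefers $r$ to all of $R$. ∎

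**Definition 5 (Useful).** Given an $m$-panel $R$, we call $r$ *$\tau$-useful for $x$* if $\Pr_y[\mathcal D_r(x,y)>\mathcal D_R(x,y)]\ge\tau$.

By Markov's inequality,
$$\text{each } r \text{ is } \tau\text{-useful for at most } 10N/(m\tau) \text{ individuals.}\tag{1}$$

**Definition 6 (Query graph and resolvers).** The *query graph* $G$ of a run joins two distinct individuals if their pair was named in a query. For $t\ge0$, the *resolvers* of $(x,y)$ at level $t$ are the members of
$$Z_t(x,y)=\{r\in U:\mathcal D_r(x,y)>t\}.$$

If $\mathcal D(x,y)>t$, then $x$ and $y$ are themselves resolvers. Lemma 7 states that their distance can be lowered to $t$ by changing only the pairs across a cut of the resolvers.

**Lemma 7.** *Let $\mathcal D(x,y)>t\ge0$, and partition $Z_t(x,y)$ into $X\ni x$ and $Y\ni y$. There is a metric $\widetilde{\mathcal D}$ with $\widetilde{\mathcal D}(x,y)\le t$ that agrees with $\mathcal D$ except on pairs with one end in $X$ and the other in $Y$.*

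*Proof.* Take the complete graph on $U$ with lengths $\mathcal D$ and delete all $X$–$Y$ edges. Call the remaining edges *retained*. Add a new edge $xy$ of length $t$, and let $\widetilde{\mathcal D}$ be the shortest-path distance truncated at 1.

Suppose a retained edge $uv$ has $\widetilde{\mathcal D}(u,v)<\mathcal D(u,v)$. By the triangle inequality, a shortest simple $u$–$v$ path must use the new edge. After possibly exchanging $u$ and $v$, there are retained paths $P$ from $u$ to $x$ and $P'$ from $y$ to $v$ whose lengths satisfy
$$|P|+t+|P'|<\mathcal D(u,v).$$
For $r$ on $P$ we have $|P|\ge\mathcal D(u,r)+\mathcal D(r,x)$, and also $|P'|\ge\mathcal D(y,v)$. Hence
$$\mathcal D(r,y)\ge\mathcal D(u,v)-\mathcal D(u,r)-\mathcal D(y,v)>\mathcal D(r,x)+t .$$
So every vertex of $P$ is a resolver, and symmetrically so is every vertex of $P'$. Then $P$, $uv$ and $P'$ form a retained walk from $x$ to $y$ inside $X\cup Y$. This is impossible, since no retained edge crosses the cut. ∎

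Lemma 8 is the only consequence of safety that we need.

**Lemma 8.** *Run an $\eta$-safe procedure on a fixed labeling of $\mathcal D$, and fix $x,y$ and $t\ge0$. If $\mathcal D(x,y)\le t$, then $\Pr[h(x,y)>t]\le\eta$. Otherwise, for every fixed partition as in Lemma 7,*
$$\Pr[h(x,y)>t\text{ and }G\text{ has no }X\text{–}Y\text{ edge}]\le\eta .$$

*Proof.* The first claim is safety for $\mathcal D$. For the second, run the procedure on $\widetilde{\mathcal D}$ with the same coins and labeling. On the stated event the two runs receive the same answers, so the second run overestimates $\widetilde{\mathcal D}(x,y)$. Since $\widetilde{\mathcal D}$ does not depend on the coins, this has probability at most $\eta$. ∎

## 4 From comparisons to representatives

Call $x$ *served* in a run if some neighbor of $x$ in $G$ is useful for $x$. We will see that beating the panel on $(x,y)$ essentially requires serving both $x$ and $y$. Lemma 9 states that serving an individual costs many bits when useful pairs are rare.

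**Lemma 9.** *Suppose each individual is useful for at most $\lambda N$ individuals. Suppose a procedure makes at most $q$ binary and $s\le N/8$ real-valued queries on every labeling of $\mathcal D$. Under a uniform labeling, the number $M$ of served individuals satisfies, for every integer $j\ge1$,*
$$\Pr[M\ge2s+8j]\le18^{q+s}(2\lambda)^j .$$

*Proof.* Fix the coins. We may assume $8j\le N$.

**Transcripts.** At each real-valued query, reveal $\pi$ on both labels. At the end, reveal $\pi$ on the smallest unrevealed labels until exactly $2s$ have been revealed. The extended transcript is determined by the binary answers and the ordered list of revealed individuals. So at most $2^q(N)_{2s}$ transcripts occur, where $(N)_{2s}=N!/(N-2s)!$. Each one determines the query graph on labels, the revealed set $S$, and $\pi|_S$.

**Witnesses.** Suppose $M\ge2s+8j$. At least $8j$ served labels lie outside $S$. Let each of them choose a useful neighbor as its parent. The cycles of this parent map are disjoint and have length at least two. Discard the choice of one label on each cycle, and keep any $j$ of the remaining choices.

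This gives a *witness*: an acyclic set of $j$ oriented edges of the query graph, from parents to distinct children outside $S$. The graph has at most $2q+s$ edges, so a transcript admits at most $3^{2q+s}$ such sets.

**Union bound.** Fix a transcript and one such set. We bound the probability that a uniform $\pi$ agrees with the transcript on $S$ and makes every parent useful for its child.

Expose $\pi$ on $S$ first. It agrees with probability $1/(N)_{2s}$. Then expose the other labels of the witness, parents before children. When a child is exposed, at most $2s+2j\le N/2$ individuals have been used. Its parent is therefore useful for it with conditional probability at most $2\lambda$. Summing over transcripts and witnesses gives $2^q3^{2q+s}(2\lambda)^j\le18^{q+s}(2\lambda)^j$. ∎

*Proof of Theorem 1.* By enlarging $C$, we may assume $m\ge20^4$ and $s\le N/8$. Use $\tau=m^{-1/2}$ in the definition of useful.

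**Few individuals are served.** By (1), Lemma 9 applies with $2\lambda=20/\sqrt m\le m^{-1/4}$. Put $j_0=\lceil4(q+s)\log18/\log m\rceil$. Then $\Pr[M\ge2s+8(j_0+i)]\le20^{-i}$ for all $i\ge1$, so
$$\mathbb E[M^2]=O\big((q/\log m)^2+s^2+1\big).\tag{2}$$

**Both ends must be served.** Fix $(x,y)$ and let $t=\mathcal D_R(x,y)$. Apply Lemma 8 once with $X=\{x\}$ and once with $Y=\{y\}$, or use its first claim if $\mathcal D(x,y)\le t$. Outside an event of probability $2\eta$, the inequality $h(x,y)>t$ implies that each of $x$ and $y$ has a $G$-neighbor in $Z_t(x,y)$. In that case either both are served, or one of them has such a neighbor that is not useful for it.

In any run, at most $M^2$ ordered pairs have both ends served. A neighbor $r$ of $x$ that is not useful for $x$ satisfies $\mathcal D_r(x,y)>\mathcal D_R(x,y)$ for fewer than $\tau N$ choices of $y$. Counting both ends of each edge and both positions in the pair, the second alternative covers at most $4(2q+s)\tau N$ ordered pairs. Therefore
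$$\Pr[h>\mathcal D_R]\le2\eta+\frac{\mathbb E[M^2]}{N^2}+\frac{4(2q+s)}{N\sqrt m}.$$

**Collecting terms.** By $2ab\le a^2+b^2$, the last term is at most
$$4\Big(\frac q{N\log m}\Big)^2+\frac{4\log^2m}m+2\Big(\frac sN\Big)^2+\frac2m .$$
Together with (2) and $m\le N$, this proves the theorem. ∎

## 5 Unrestricted queries

A procedure that knows the labeling can serve everyone cheaply, so Theorem 2 needs a different cut. Fix an $m$-panel $R$ and $\tau\in(0,1/2]$. Write $F=\mathcal D_R$, which satisfies the triangle inequality.

Call $(x,y)$ *regular* if at least $2\tau N$ individuals $z$ have $F(x,z)\le F(x,y)$. For fixed $x$, all $y$ with $(x,y)$ irregular lie in the closed $F$-ball about $x$ through the farthest of them. That ball has fewer than $2\tau N$ members, so at most a $2\tau$ fraction of pairs is irregular.

Lemma 10 states that a large gain on a regular pair can be attributed to one of its ends.

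**Lemma 10.** *If $(x,y)$ is regular and $\mathcal D_r(x,y)>3F(x,y)$, then $r$ is $\tau$-useful for $x$ or for $y$.*

*Proof.* Suppose it is useful for neither. Fewer than $\tau N$ individuals $z$ have $\mathcal D_r(x,z)>F(x,z)$, and fewer than $\tau N$ have $\mathcal D_r(y,z)>F(y,z)$. By regularity, some $z$ with $F(x,z)\le F(x,y)$ avoids both sets. Then
$$\mathcal D_r(x,y)\le F(x,z)+F(z,y)\le2F(x,z)+F(x,y)\le3F(x,y),$$
a contradiction. ∎

*Proof of Theorem 2.* Put $\tau=5(Q/m^2)^{1/3}$. If $\tau>1/2$, the bound is trivial. Let $S(r)$ consist of $r$ and all individuals for whom $r$ is $\tau$-useful. By (1) and $m\le N$, we have $|S(r)|\le11N/(m\tau)$.

**The cut.** Fix a regular pair and let $t=3F(x,y)$. If $\mathcal D(x,y)\le t$, then $\Pr[h(x,y)>t]\le\eta$. Otherwise set
$$X=\{r\in Z_t(x,y)\setminus\{y\}:x\in S(r)\},\qquad Y=Z_t(x,y)\setminus X .$$
Then $x\in X$ and $y\in Y$. By Lemma 10, every $v\in Y$ has $y\in S(v)$. By Lemma 8, outside an event of probability $\eta$, the inequality $h(x,y)>t$ implies that $G$ has an edge $uv$ with $(x,y)\in S(u)\times S(v)$.

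**Counting.** Each edge accounts for at most $2(11N/(m\tau))^2$ ordered pairs. Adding the irregular pairs,
$$\Pr[h>3F]\le\eta+2\tau+\frac{242\,Q}{m^2\tau^2}\le\eta+20(Q/m^2)^{1/3}.\qquad∎$$

## 6 Choosing Representatives

Ilvento notes that greedy selection is hard to analyze, because a candidate must be judged before its distances are known [9, Remark 1]. Symmetry removes this obstacle. Measuring the distances from a few *sampled* individuals gives a sample of the distances from *every* candidate.

Let $a=\alpha/2$, and let $\widehat{\mathcal D}$ be $\mathcal D$ rounded down to a multiple of $a$. Define $\widehat{\mathcal D}_r$ and $\widehat{\mathcal D}_R$ from $\widehat{\mathcal D}$ as before, with $\widehat{\mathcal D}_\emptyset=0$. Then $|\widehat{\mathcal D}_R-\mathcal D_R|\le a$.

Lemma 11 is the splitting routine of [9], with linear-time selection [2] in place of sorting.

**Lemma 11.** *For any $z$, the row $\widehat{\mathcal D}(z,\cdot)$ can be computed with $O(N\log(1/a))$ triplet and $O(a^{-1}\log N)$ real-valued queries.*

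*Proof.* Start with the block $U$. In each block, use triplets to find the members nearest to and farthest from $z$, and query both distances. If they round to the same value, assign that value to the block. Otherwise split the block at its median and recurse.

The blocks split at one depth straddle distinct multiples of $a$ in $(0,1]$. So each of the $O(\log N)$ depths has at most $2/a$ blocks, and their total size at depth $j$ is at most $\min\{N,4N/(a2^j)\}$. Summing over depths gives both bounds. ∎

> **Algorithm 1.** *Inputs: $m,\alpha,\varepsilon$.*
>
> 1. Set $L=\lceil2m/(a\varepsilon)\rceil$ and $T=\lceil8(L+m+1)\ln(N+1)/\varepsilon\rceil$.
> 2. Sample $T$ independent uniform pairs, and compute the rows of $\widehat{\mathcal D}$ at their endpoints.
> 3. Start with $R=\emptyset$. While some $r\in U$ has $\widehat{\mathcal D}_r>\widehat{\mathcal D}_R$ on more than an $\varepsilon/(2m)$ fraction of the sample, add $r$ to $R$.
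> 4. Compute the rows of $\widehat{\mathcal D}$ at $R$, and return $g=\max\{0,\widehat{\mathcal D}_R-a\}$.

*Proof of Theorem 3.* **Safety.** We always have $g\le\mathcal D_R\le\mathcal D$.

**Query complexity.** Step 3 needs no queries, since $\widehat{\mathcal D}$ is symmetric. Each addition raises the sample mean of $\widehat{\mathcal D}_R$ by more than $a\varepsilon/(2m)$, so $|R|\le L$. The algorithm computes at most $2T+L=O(m\log N/(\alpha\varepsilon^2))$ rows, and Lemma 11 gives the stated counts. With quad queries, apply the same splitting to all pairs needed in Step 2 as one list, and again in Step 4. Each list has at most $N^2$ pairs, so $O(a^{-1}\log N)$ real-valued queries suffice.

**Accuracy.** Fix sets $R',R^*$ of sizes at most $L$ and $m$ such that $\widehat{\mathcal D}_{R^*}>\widehat{\mathcal D}_{R'}$ on more than an $\varepsilon$ fraction of all pairs. By the Chernoff bound, the sample fraction is at most $\varepsilon/2$ with probability at most $e^{-\varepsilon T/8}$. There are at most $(N+1)^{L+m}$ choices of $R',R^*$, so with probability at least $1-1/N$ this happens for none of them.

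When Step 3 stops, every $R^*$ of size at most $m$ has $\widehat{\mathcal D}_{R^*}>\widehat{\mathcal D}_R$ on at most an $\varepsilon/2$ fraction of the sample. Hence $g\ge\widehat{\mathcal D}_{R^*}-a\ge\mathcal D_{R^*}-\alpha$ on a $1-\varepsilon$ fraction of all pairs. ∎

## 7 Tightness

Both examples use a small perturbation that lets a tailored procedure recognize individuals. Let $d$ be an integer-valued pseudometric on $U=\{1,\dots,N\}$ with values at most $\Delta-1$. For $\theta\in(0,1/4]$, put $\theta_x=\theta x/N$ and define the *tagged metric*
$$\mathcal D(x,y)=\frac{d(x,y)+\theta_x+\theta_y}{\Delta}\qquad(x\ne y).$$
It inherits the triangle inequality from $d$ and has two further properties.

- **(T1)** For $r\notin\{x,y\}$, the value $\Delta\,\mathcal D_r(x,y)$ is within $\theta$ of $|d(r,x)-d(r,y)|$.
- **(T2)** Querying the three distances among three labels reveals the pairwise sums of their tags, as fractional parts of $\Delta\mathcal D$. This identifies the individual $z$ behind one label. Distance from $z$ orders the other individuals lexicographically by $(d(z,x),x)$, so a procedure that knows $d$ knows the rank of each.

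Our tailored procedures use (T2) only to decide what to ask, and output zero if the answers cannot be decoded. Each positive estimate is certified by the triangle inequality from the answers actually received. They are therefore $0$-safe on all metrics.

### 7.1 Hidden representatives

*Proof of Theorem 4.* **Construction.** Split the core $\{1,\dots,n\}$ into $K$ equal consecutive groups $A_1,\dots,A_K$. Let $W$ be the remaining individuals, and let $\sigma_1,\dots,\sigma_K\in W$ be distinct. For $x\ne y$, define the symmetric function
$$d(x,y)=\begin{cases}1&x\in A_i,\ y=\sigma_i\text{ for some }i,\\2&x,y\text{ both in the core},\\3&\text{any other pair between the core and }W,\\4&x,y\in W.\end{cases}$$
The triangles that are not equilateral have sides $(2,1,1)$, $(2,1,3)$, $(2,3,3)$, $(4,1,3)$ or $(4,3,3)$. So $d$ satisfies the triangle inequality. Let $\mathcal D_\sigma$ be its tagged metric with $\Delta=5$. By (T1), for $x\in A_i$ and $y\in A_j$,
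$$Z_{\theta/5}(x,y)\subseteq\{x,y,\sigma_i,\sigma_j\}.\tag{3}$$
If $i\ne j$, the representative $\sigma_i$ gives this pair the estimate at least $(2-\theta)/5$.

**Part (a).** Mark each core member of $R$, and mark all of $A_i$ when $\sigma_i\in R$. At most $|R|n/K$ individuals are marked. By (3), $(\mathcal D_\sigma)_R\le\theta/5$ on core pairs with no marked end.

**Part (b).** Identify an individual $z$ by (T2). In the order of distance from $z$, each $A_i\setminus\{z\}$ is an interval of known ranks. Let $n'=\max_i\sigma_i$. The individuals numbered at most $n'$, other than $z$, form at most four such intervals, which linear-time selection isolates with $O(N)$ triplets. Splitting them at $O(K)$ prescribed ranks takes $O(n'\log K)$ more triplets, by repeatedly selecting the middle requested rank [4]. This gives the labels of every group and every $\sigma_i$.

For each $i$, use triplets to find the member of $A_i$ farthest from $\sigma_i$, and query its distance $\rho_i$. Query all pairs $\sigma_i\sigma_j$. For $x\in A_i$ and $y\in A_j$ with $i\ne j$, output
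$$h(x,y)=\max\{0,\ \mathcal D(\sigma_i,\sigma_j)-\rho_i-\rho_j\},$$
and output zero elsewhere.

On $\mathcal D_\sigma$ we have $5\rho_i\le1+\theta_{\sigma_i}+\theta$. So $h(x,y)\ge(2-2\theta)/5$, while $\mathcal D_\sigma(x,y)\le(2+2\theta)/5$. This gives both stated inequalities. For the query counts, $n'\le N$ always, and $n'\le2n$ when $\sigma_i=n+i$.

**Part (c).** Use the identity labeling and choose $\sigma$ uniformly. Here $|W|=n$. Give the procedure the exact distance of each pair it names, one pair at a time. A pair in $A_i\times\{w\}$ with $w\in W$ *tests* whether $\sigma_i=w$, and no other distance depends on $\sigma$. Say that $i$ is *found* once such a test succeeds.

Suppose $i$ is not yet found and has had fewer than $n/4$ tests. Conditional on the history and on all other $\sigma_j$, the value $\sigma_i$ is uniform over at least $n-n/4-K\ge n/4$ candidates. So the next test succeeds with probability at most $4/n$. At most $4Q/n$ indices receive $n/4$ or more tests. Hence the expected number of indices found is at most $8Q/n$.

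Now apply Lemma 8 with $t=\theta/5$ and $X=\{x\}$, where $x\in A_i$ and $y\in A_j$. By (3), outside an event of probability $\eta$, the inequality $h(x,y)>t$ requires one of three edges in $G$.

- The edge $xy$ is present for at most $2Q$ ordered core pairs.
- The edge $x\sigma_j$ is present for at most $Qn/K$ ordered core pairs.
- The edge $x\sigma_i$ is present only if $i$ is found.

Averaging over $\sigma$, and using $K\le n/2$ and $n=N/2$,
$$\Pr[h>\theta/5]\le\eta+\frac{2Q}{n^2}+\frac Q{Kn}+\frac{8Q}{Kn}\le\eta+\frac{20Q}{KN}.$$
Some $\sigma$ attains at most this average. ∎

**Remark 1.** A uniformly random set of $o(N)$ representatives misses almost all the $\sigma_i$, even when $K$ is constant. So random selection cannot replace Algorithm 1. The restriction on $s$ in Theorem 1 is also needed. With $O(N)$ real-valued queries one can read every tag, and then carry out (b) for $K\le\sqrt N$ with no comparisons.

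### 7.2 The factor 3

In this example, distances are certified along long paths, and each individual on a path helps very few pairs.

*Proof of Theorem 5.* **Construction.** Let $\ell\ge5$. A *node* is a pair $p=(j,u)$ with level $0\le j\le\ell$ and $u\in\{0,1\}^\ell$. Associate with it the sets
$$A(p)=\{x\in\{0,1\}^\ell:x_i=u_i\text{ for }i>j\},\qquad B(p)=\{y\in\{0,1\}^\ell:y_i=u_i\text{ for }i\le j\}.$$
Note that $|A(p)||B(p)|=2^\ell$. Write $p\preceq p'$ if $A(p)\subseteq A(p')$ and $B(p)\supseteq B(p')$. This is a partial order, and $p\prec p'$ forces the level to increase.

The nodes of level 0 are the *left types*. We identify them with strings $x$, so that $x\preceq p$ exactly when $x\in A(p)$. Add one *right type* for each $y\in\{0,1\}^\ell$. For nodes $p,p'$ of levels $j,j'$ and distinct right types $y,y'$, set
$$\begin{aligned}d(p,p')&=|j-j'|+2\cdot\mathbf 1[p,p'\text{ are incomparable}],\\ d(p,y)&=j+1+2\cdot\mathbf 1[y\in B(p)],\\ d(y,y')&=2 .\end{aligned}$$

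**Triangle inequality.** There are three cases.

- *Three nodes.* The inequality $d(p,p'')\le d(p,p')+d(p',p'')$ is clear if either pair on the right is incomparable. Otherwise, either $p$ and $p''$ are comparable, or $p'$ is strictly above both or strictly below both. In the latter case the level differences on the right sum to at least $|j-j''|+2$.
- *Two nodes and a right type.* Always $d(p,p')\le j+j'+2\le d(p,y)+d(p',y)$ and $|d(p,y)-d(p',y)|\le|j-j'|+2$. If $p\prec p'$, then $B(p')\subseteq B(p)$, so $d(p',y)-d(p,y)$ is $j'-j$ or $j'-j-2$. Both have absolute value at most $j'-j$.
- *At least two right types.* The distances from a third point to two right types differ by at most 2 and sum to at least 2.

Replace each left and right type by $\ell^2$ copies at $d$-distance zero, so that $N=2^\ell(2\ell^2+\ell)$. Let $\mathcal D$ be the tagged metric with $\Delta=\ell+4$ and $\theta=\gamma/(2\ell+8)$. Call a pair *crossing* if it consists of a left copy and a right copy. Crossing pairs form a fraction $2/(2+1/\ell)^2>2/5$ of all ordered pairs.

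**Representatives.** For a node $r$, a left type $x$ and a right type $y$,
$$d(r,y)-d(r,x)=1+2\cdot\mathbf 1[y\in B(r)]-2\cdot\mathbf 1[x\notin A(r)].$$
This has absolute value 3 on $A(r)\times B(r)$ and 1 elsewhere. For a right type $r$, the difference has absolute value 3 if $y=r$ and 1 otherwise.

So each individual attains the value 3 on exactly a $2^{-\ell}$ fraction of crossing pairs, and these include all crossing pairs containing that individual. We have $|R|\le N/(12\log^2N)\le2^\ell/4$. By (T1), it follows that $\Delta\mathcal D_R\le1+\theta$ on at least three quarters of the crossing pairs.

**The procedure.** Identify everyone by (T2) and a sort, using $O(N\log N)$ triplets. Choose one copy of each type as its leader, and let it stand for the type. Then make real-valued queries for the following pairs:

- each leader and its farthest copy, found by triplets;
- the nodes $(j-1,u)$ and $(j,u')$, whenever $u$ and $u'$ agree outside coordinate $j$;
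- each node $(\ell,y)$ and the right type $y$.

These are $O(\ell2^\ell)=O(N/\log N)$ queries.

For types $x$ and $y$, let $p_j=(j,\,y_1\cdots y_jx_{j+1}\cdots x_\ell)$. Then $x=p_0\prec p_1\prec\dots\prec p_\ell$, and all consecutive distances have been queried. Let $\rho_x,\rho_y$ be the queried radii of the two types. On their crossing pairs, output the positive part of
$$\mathcal D(p_\ell,y)-\sum_{j=1}^{\ell}\mathcal D(p_{j-1},p_j)-\rho_x-\rho_y ,$$
and output zero on all other pairs.

Here $d(p_\ell,y)=\ell+3$, each $d(p_{j-1},p_j)=1$, and each radius is at most $2\theta/\Delta$. So $\Delta h\ge3-2\theta(\ell+2)$ on every crossing pair. Finally,
$$\frac{3-2\theta(\ell+2)}{1+\theta}\ge3-\theta(2\ell+7)>3-\gamma .$$
Thus $h>(3-\gamma)\mathcal D_R$ on at least a $\frac34\cdot\frac25>\frac14$ fraction of all pairs. ∎

## 8 Relaxed query model

Ilvento also studies an arbiter with precision parameters $0<\alpha_L<\alpha_H$. This arbiter declares small differences too close to call and gives numerical answers with error below $\alpha_H$. In that model the restriction on real-valued queries disappears.

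**Corollary 1.2.** *Suppose a procedure is $\eta$-safe against every admissible arbiter in the relaxed model. Suppose it makes at most $kN$ queries of any type on every labeling of $\mathcal D$, where $k\ge1$. Then, for some admissible arbiter, a set $R$ of $(2/\alpha_L)^{O(k/\sqrt\varepsilon)}$ representatives satisfies $\Pr[h>\mathcal D_R]\le2\eta+\varepsilon$.*

*Proof.* Take the arbiter who declines a comparison exactly when the difference is at most $\alpha_L$, and who rounds numerical answers down to multiples of $\alpha_L$. Each of her answers can be simulated by $O(\log(2/\alpha_L))$ binary queries. Apply Corollary 1.1 with $s=0$. ∎

## 9 Discussion

### 9.1 Summary of main results

Eliciting a submetric from $m$ representatives costs about $mN$ comparisons. On every metric, surpassing a panel of that size costs $\Omega(N\log m)$ comparisons when real-valued queries are sublinear. Surpassing it threefold costs $\Omega(m^2)$ queries of any type. Tailored procedures can reach these bounds, while a procedure meant for all metrics must pay $\Omega(mN)$.

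### 9.2 Scope of the model

The results concern a fixed universe, uniformly weighted pairs, and safety for each pair under every metric. They do not limit procedures that assume a form for the metric or may overestimate a small fraction of pairs, as in the generalization results of [9].

Safety for each pair cannot be dropped. If all distances equal 1, a small sample justifies the estimate 1 for most pairs, although $o(N)$ representatives give the estimate 0 almost everywhere. That shortcut would miss a single pair of nearly identical people, whom Individual Fairness is meant to protect.

### 9.3 Open questions

A factor of $\log N$ separates Theorem 3 from the lower bound of Theorem 4(c). We also do not know the best dependence on $\varepsilon$ in the bound $O(\varepsilon^{-3/2}\sqrt Q)$ that follows from Theorem 2.

## References

[1] P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017.

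[2] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.

[3] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390.

[4] D. Dobkin and J. I. Munro. Optimal time minimal space selection algorithms. *J. ACM*, 1981.

[5] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[6] A. Goldberg and C. Harrelson. Computing the shortest path: A\* search meets graph theory. *SODA*, 2005.

[7] T. Grossman, I. Komargodski and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.

[8] M. L. Hetland. Optimal metric search is equivalent to the minimum dominating set problem. arXiv:2008.09607.

[9] C. Ilvento. Metric learning for individual fairness. arXiv:1906.00250.

[10] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.

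[11] M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805.

[12] M. P. Kim, O. Reingold and G. N. Rothblum. Fairness through computationally-bounded awareness. arXiv:1803.03239.

[13] J. Kleinberg, A. Slivkins and T. Wexler. Triangulation and embedding using small sets of beacons. *J. ACM*, 2009.

[14] C. Mathieu and H. Zhou. Graph reconstruction via distance oracles. arXiv:1304.6588.

[15] D. Mukherjee, M. Yurochkin, M. Banerjee and Y. Sun. Two simple ways to learn individual fairness metrics from data. arXiv:2006.11439.

[16] C. Olson, L. Zhang, Z. Deng and P. Sur. Operationalizing individual fairness via gradient descent and Bradley-Terry models. arXiv:2605.23145.

[17] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.

[18] D. Shasha and T.-L. Wang. New techniques for best-match retrieval. *ACM Trans. Inf. Syst.*, 1990.
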